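# Indirect Selection: Hidden Qualification Rate Disparities and Demographic Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

People imitate their peers, but fairness interventions address demographic categories. The replicator model of Raab and Liu distinguishes peer communities from categories, yet its feedback intervention needs a separate threshold for each community. We ask what a classifier can achieve when it sees only the category. The answer depends on a *turning threshold*, at which the relative payoff of qualification is largest. Below it, category-dependent thresholds irreversibly set mixed communities back relative to homogeneous ones. If thresholds may cross it, one binary attribute suffices to bring any number of communities with distinct compositions to exact equality, while violating equalized odds by at most $\epsilon$ per round. The least number of rounds is $(\kappa+o(1))\epsilon^{-d}$, where $d$ is the degree of the initial log-odds of qualification as a polynomial in demographic composition. We identify $\kappa$, and we match the optimal time up to an additive constant with no prior knowledge of the communities. When there are arbitrarily many communities, the worst-case Lipschitz disparity left after $T$ rounds has order $\min\{1,\log(4/\epsilon)/\log T\}$.

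## 1 Introduction

Automated decisions about loans, jobs and admissions change which efforts are worth making. A classifier therefore helps to determine who will be qualified in the future. Work on *long-term fairness* asks how this influence can be used to equalize qualification rates [1–5].

Raab and Liu [1] explain persistent disparities by imitation within isolated communities. They stress that these communities are defined by who learns from whom, and need not coincide with categories such as race or sex. Their feedback intervention nevertheless gives each community its own threshold. A bank may record an applicant's demographic category, but it rarely knows whose example the applicant follows. This suggests a question: *can thresholds that depend only on visible categories equalize the hidden communities that cut across them?*

Counting parameters suggests that they cannot, since a binary attribute provides only two thresholds. We show that the number of thresholds governs the time required, and that the obstruction to equality lies in which thresholds are permitted.

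### 1.1 Our contributions

We keep the features, payoffs and discrete-time replicator equation of [1], and let each community contain a mixture of categories.

Our first contribution, in Section 3, is a pair of obstructions. Removing a disparity of degree $d$ requires violations of equalized odds whose $d$-th powers have a sum bounded away from zero (Theorem 1). Below the turning threshold, the lag of a mixed community behind homogeneous ones never decreases (Theorem 2).

Our second contribution, in Section 4, is to determine which disparities can be removed. If thresholds may cross the turning threshold, all of them can, and we find the optimal time with its leading constant (Theorem 3). If thresholds stay below it, then under a nondegeneracy condition the disparities removable with arbitrarily small violations are exactly the concave quadratic ones (Theorem 4).

Our final contribution treats communities that are numerous or unknown. We prove matching bounds that are uniform in their number (Theorem 5), and give a nearly time-optimal controller that observes only category-level statistics (Theorem 6).

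### 1.2 Related work

The closest work is [1], whose feedback law is derived for infinitesimal perturbations of community-specific thresholds. Yin et al. [5] learn policies under unknown dynamics, with regret and constraint guarantees for linear Markov decision processes, and test them on the same replicator model. There, as in Coate and Loury [2], Mouzannar et al. [3] and Zhang et al. [4], the responding groups are the observed groups. Hashimoto et al. [6] control the worst risk among latent groups when users may leave, which is a different objective from equalizing qualification. Bowles et al. [7] study how segregated peer networks sustain inequality between two social groups. To our knowledge, no earlier work determines when hidden communities can be equalized through visible categories.

Our problem is an instance of ensemble control, in which many systems share one input. The idea of steering an ensemble by generating polynomials in its parameter appears in Li and Khaneja [8]. Fiedler and Scagliotti [9] prove the existence of optimal controls for discrete-time ensembles, and Raju and Krishnaprasad [10] give controllability criteria for a continuous-time replicator system.

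We borrow several techniques. Rescaling each degree separately follows Nagel, Stein and Wainger [11], and our rounding step is of Shapley–Folkman type [12]. Recovering polynomials from finite differences of an analytic function follows Mhaskar [13]. Our lower bounds use comparison with polynomials, as Attali [14] does for analytic neural networks. The identification step in Theorem 6 is a classical argument for Chebyshev systems [15].

## 2 Formulation

*Proofs are collected in Appendix B.*

Each agent has a hidden **community** $G\in\{1,\dots,n\}$, a visible **category** $A\in\{1,\dots,m\}$ with $m\ge2$, a qualification $Y\in\{0,1\}$, and a real feature $X$. Community $g$ has population share $\mu_g>0$, qualification rate $s_g\in(0,1)$, and a fixed **composition**
$$p_g=\big(\Pr(A=a\mid G=g)\big)_{a=1}^m$$
in the probability simplex $\Delta\subset\mathbb R^m$. A community is *homogeneous* if it contains only one category. As a running example, a bank sees each applicant's credit score $X$ and category $A$, but not the applicant's circle of peers $G$.

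**Assumption 1.** Within each community, $Y$ is independent of $A$ at every round. The compositions $p_1,\dots,p_n$ are distinct.

The first condition holds when agents choose role models from their community without regard to category. The second is needed because no policy can change the odds ratio between two communities with the same composition (see (2) below).

**Assumption 2.** Given $Y=y$, the feature is independent of $(G,A)$ and has a positive differentiable density $q_y$, with distribution function $Q_y$. The likelihood ratio $\Lambda=q_1/q_0$ has positive derivative.

### 2.1 Policies

A **rule** is any possibly randomized decision based on $(X,A)$. Let $R_{ya}$ be the probability that it accepts an agent with $Y=y$ and $A=a$. Its violation of equalized odds [16] is the **gap**
$$\delta=\max_{a,a'}\big(|R_{0a}-R_{0a'}|+|R_{1a}-R_{1a'}|\big)\in[0,2].$$

A **policy** is a rule that accepts category $a$ when $X>\phi_a$. We label each threshold $\phi\in[-\infty,\infty]$ by
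$$\tau=Q_0(\phi)+Q_1(\phi)\in[0,2].$$
In these units a policy is a vector $\boldsymbol\tau=(\tau_1,\dots,\tau_m)$, and its gap is $\max_a\tau_a-\min_a\tau_a$.

### 2.2 Replicator dynamics

An agent with qualification $y$ receives $U_{y1}$ if accepted and $U_{y0}$ if rejected. Put $B_y=U_{y1}-U_{y0}$. The expected payoff at threshold $\tau$ is $w_y(\tau)=U_{y1}-B_yQ_y(\phi)$.

**Assumption 3.** All four payoffs are positive, and $B_1>0$. There is a $\tau^+\in(0,2)$ at which $w_1=w_0$ and $(w_1-w_0)'>0$.

This is the equilibrium threshold that [1] shows to be stable, barring discrete-time overshoot. Let $s^*\in(0,1)$ be the global qualification rate for which the bank's Bayes-optimal common threshold is $\tau^+$. Our target is $s_1=\dots=s_n=s^*$. Once it is reached, ordinary category-blind retraining keeps the population there.

The fitness of strategy $y$ in community $g$ is its average payoff there, and rates follow the replicator equation of [1]:
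$$W_y^g=\sum_a p_{ga}w_y(\tau_a),\qquad s_g[t+1]=\frac{s_g[t]\,W_1^g}{s_g[t]\,W_1^g+(1-s_g[t])\,W_0^g}.\tag{1}$$
For a general rule, replace $w_y(\tau_a)$ by $U_{y0}+B_yR_{ya}$. Define
$$f=\log(w_1/w_0),\qquad \rho_y=-w_y'/w_y,\qquad\text{so that}\quad f'=\rho_0-\rho_1.$$

**Lemma 1.** *The functions $w_y$ are $C^1$ on $[0,2]$, and $\rho_y>0$ on $(0,2)$. There is a **turning threshold** $\tau^\dagger\in(\tau^+,2]$ such that $f'>0$ on $[0,\tau^\dagger)$ and $f'<0$ on $(\tau^\dagger,2)$. If $\Lambda$ is unbounded, then $\tau^\dagger<2$.*

Beyond $\tau^\dagger$, the bank is so strict that further strictness discourages qualification. In the main Gaussian example of [1], it accepts about 83% of qualified applicants at $\tau^+$ and about 15% at $\tau^\dagger$.

## 3 Dynamics

We use the centered log-odds $z_g=\log\frac{s_g}{1-s_g}-\log\frac{s^*}{1-s^*}$ as coordinates. The target is $z=0$, and (1) becomes
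$$z_g[t+1]=z_g[t]+F_{\boldsymbol\tau[t]}(p_g),\qquad F_{\boldsymbol\tau}(p)=\log\frac{\sum_a p_aw_1(\tau_a)}{\sum_a p_aw_0(\tau_a)}.\tag{2}$$
We call $F_{\boldsymbol\tau}$ the **increment**, and also regard it as the vector $(F_{\boldsymbol\tau}(p_g))_g\in\mathbb R^n$. A common threshold $\tau$ has increment $f(\tau)\mathbf 1$, so it preserves every odds ratio.

### 3.1 Degree

**Definition 1.** Let $\mathcal P_j\subseteq\mathbb R^n$ be the space of vectors $(P(p_g))_g$, where $P$ is a polynomial of degree at most $j$. The **degree** of a state $z$ is the least $d$ with $z\in\mathcal P_d$. Let $D$ be the least $j$ with $\mathcal P_j=\mathbb R^n$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal P_j\cap\mathcal P_{j-1}^\perp$, where $\mathcal P_{-1}=\{0\}$.

Interpolation gives $D\le n-1$, with equality for a binary attribute. Almost every state has degree $D$. When each community is its own category, as in the interventions of [1], every disparity has degree one.

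**Theorem 1.** *Let $z[0]$ have degree $d\ge1$. There is a $c>0$ such that any sequence of rules with gaps $\delta_t$ that achieves $\max_g z_g[t]-\min_g z_g[t]\to0$ satisfies*
$$\sum_t\delta_t^{\,d}\ge c.$$

If every gap is at most $\epsilon$, the cumulative violation $\sum_t\delta_t$ is therefore at least $c\,\epsilon^{1-d}$. For $d\ge2$, tightening the limit on each round forces the total violation to diverge.

### 3.2 Irreversibility

**Definition 2.** Community $h$ is a **blend** if $p_h=\sum_{g\ne h}\omega_gp_g$ for a probability vector $\omega$. Its **lag** is
$$\mathcal L(z)=\sum_{g\neq h}\omega_gz_g-z_h.$$

**Theorem 2.** *Let $h$ be a blend. Suppose that $m=2$, or that every community with $\omega_g>0$ is homogeneous. If all thresholds at round $t$ are at most $\tau^\dagger$, then*
$$\mathcal L(z[t+1])\ge\mathcal L(z[t]).$$
*The inequality is strict unless all categories present in $h$ receive the same threshold.*

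Since $\max_gz_g-z_h\ge\mathcal L(z)$, a positive lag is a permanent disparity under such policies. Suppose our bank serves two homogeneous communities and one that mixes their categories, all equally qualified. A single round of unequal thresholds creates a lag, *whichever category is favored*. No later sequence of thresholds below $\tau^\dagger$ removes it. This applies to every small perturbation of $\tau^+$, including the feedback law of [1] when it is applied to categories.

## 4 Interventions

Fix a closed interval $I\subseteq[0,2]$ of permitted thresholds with $\tau^+$ in its interior.

**Definition 3.** The interval $I$ is **wide** if $\tau^\dagger$ lies in its interior, and **narrow** if $\max I<\tau^\dagger$. A policy is **$\epsilon$-admissible** if its thresholds lie in $I$ and its gap is at most $\epsilon$. Let $T_\epsilon(z)$ be the least number of $\epsilon$-admissible rounds that take $z$ exactly to $0$.

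For $u\in\mathbb R^m$, write $\ell_u^j=(\langle p_g,u\rangle^j)_g\in\mathcal P_j$. Define
$$H(\tau,u)=f(\tau)\mathbf 1+\sum_{j=1}^D\frac{\rho_0(\tau)^j-\rho_1(\tau)^j}{j}\,\Pi_j\ell_u^j,\qquad K=\operatorname{conv}H\big(I\times[0,1]^m\big).$$

**Theorem 3.** *Let $I$ be wide. Then $T_\epsilon(z)$ is finite for every state $z$ and every $\epsilon>0$. If $z$ has degree $d\ge1$, then*
$$\lim_{\epsilon\to0}\epsilon^d\,T_\epsilon(z)=\kappa(z):=\min\{t\ge0:-\Pi_dz\in tK\}\in(0,\infty).$$

By Theorem 1, randomized or non-threshold rules cannot improve the exponent. For generic compositions and states, the exponent is the least $d$ with $\binom{m-1+d}{d}\ge n$. Thus $n$ categories give time of order $\epsilon^{-1}$, about $\sqrt{2n}$ categories give $\epsilon^{-2}$, and two categories give $\epsilon^{-(n-1)}$.

For $m=2$, put $x_g=p_{g1}$. Then $\Pi_j\ell_u^j=(u_1-u_2)^j\Pi_jx^j$, where powers are taken coordinatewise. For given $n$ and $d$, the constant $\kappa$ therefore depends on the population only through the leading coefficient $c_d$ of the polynomial interpolating the points $(x_g,z_g)$. For three communities whose middle member has positive lag,
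$$\kappa=\frac{2c_2}{\max\ \mathbb E\big[(\rho_1(\tau)^2-\rho_0(\tau)^2)_+\big]},$$
where the maximum is over distributions of $\tau$ on $I$ with $\mathbb Ef(\tau)=0$. Only thresholds beyond $\tau^\dagger$ contribute to the denominator.

**Theorem 4.** *Let $I$ be narrow. Suppose that the compositions span $\mathbb R^m$, and that some community is a blend of all the others with positive weights. The following are equivalent.*

1. *For every $\epsilon>0$, some finite sequence of $\epsilon$-admissible policies achieves $\|z[T]\|_\infty\le\epsilon$.*
2. *There is a polynomial $P$ of degree at most two, concave on $\Delta$, with $z_g[0]=P(p_g)$ for all $g$.*

For a binary attribute, the conditions on the compositions hold whenever $n\ge3$.

**Many communities.** Theorem 3 fixes the population. To allow arbitrarily many communities, call a population *regular* if
$$|z_g[0]|\le1\quad\text{and}\quad|z_g[0]-z_h[0]|\le\|p_g-p_h\|_\infty\qquad\text{for all }g,h.$$
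For each such population, take the infimum of $\|z[T]\|_\infty$ over sequences of $\epsilon$-admissible policies. Let $\mathcal R(T,\epsilon)$ be the supremum of these infima over regular populations with any number of communities.

**Theorem 5.** *Let $I$ be wide. For all integers $T\ge2$ and all $0<\epsilon\le2$,*
$$\mathcal R(T,\epsilon)\asymp\min\Big\{1,\frac{\log(4/\epsilon)}{\log T}\Big\},$$
*with constants depending only on $q_0,q_1,U,I$ and $m$. The lower bound also holds for arbitrary rules with gap at most $\epsilon$, and with $\|z[T]\|_\infty$ replaced by the sup-distance from $z[T]$ to the constant vectors.*

Taking $\epsilon=2$ removes the fairness constraint. Even then, the best guarantee improves only as $1/\log T$.

**Feedback control.** A rule that depends only on current category-level qualification rates cannot equalize every state when $n>m$. If it leaves $z=0$ at rest, then by (2) it leaves at rest every state with the same category-level rates, and these form a set of dimension at least $n-m$. Memory removes this obstruction.

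**Theorem 6.** *Let $I$ be wide. There is a randomized $\epsilon$-admissible controller that knows only $q_0,q_1,U,I,s^*$ and $\epsilon$, and observes only $\Pr(Y=1,A=a)$ for each category at each round, with the following property. For every population there are $C,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, the controller almost surely reaches $z=0$ within $T_\epsilon(z[0])+C$ rounds.*

The bank need not know how many communities exist. After one randomized round and $2n$ category-blind rounds, it has determined their number, sizes, compositions and rates.

## 5 Discussion and limitations

Equal qualification rates across categories can conceal unequal rates across communities. In this model, the usual small threshold corrections add to the lag of mixed communities. Removing that lag with category-dependent thresholds is possible, but it is slow and requires rounds of severe rejection. We have not optimized the welfare of agents or the classifier along the way, and we do not recommend these policies for deployment.

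The positive results use the discrete-time equation (1). Under the standard continuous-time equation $\dot z_g=W_1^g-W_0^g$, velocities are affine in composition, so every component of degree two or more is conserved. The choice of time model thus matters once communities and categories differ.

We also assume isolated communities, fixed compositions and imitation that ignores category. Theorem 6 uses exact population statistics and makes no claim about sampling error or computational cost. A natural next question is how long equalization takes when those statistics must be estimated.

## A Notation

| Symbol | Meaning |
|---|---|
| $n$, $m$ | Numbers of hidden communities and visible categories |
| $\mu_g$, $p_g$, $z_g$ | Share, composition and centered log-odds of community $g$ |
| $w_y$, $\rho_y$, $f$ | Expected payoff, its relative rate of decrease, and $\log(w_1/w_0)$ |
| $\tau^+$, $\tau^\dagger$, $I$ | Equilibrium threshold, turning threshold and permitted interval |
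| $F$, $\delta$ | Increment and gap of a rule |
| $\mathcal P_j$, $\Pi_j$ | States of degree at most $j$, and projection onto the degree-$j$ part |
| $\mathcal L$ | Lag of a blend |

## B Proofs

### Proof of Lemma 1

Regard $\Lambda$ as a function of $\tau$. Since $d\tau/d\phi=q_0+q_1$,
$$w_0'=-\frac{B_0}{1+\Lambda},\qquad w_1'=-\frac{B_1\Lambda}{1+\Lambda}.$$
These extend continuously to $[0,2]$ because $\Lambda$ is monotone. At $\tau^+$ we have $w_0'<w_1'<0$. Hence $B_0>0$, and both $\rho_y$ are positive on $(0,2)$. Next,
$$f'=\frac{J}{(1+\Lambda)w_0w_1},\qquad J=B_0w_1-B_1\Lambda w_0,\qquad J'=-B_1\Lambda'w_0<0.$$
Assumption 3 gives $J(\tau^+)>0$. Let $\tau^\dagger$ be the zero of $J$ in $(\tau^+,2)$, or $2$ if there is none. The signs of $f'$ follow, including at $0$, where $\Lambda$ is finite. If $\Lambda$ is unbounded, then $J\to-\infty$ as $\tau\to2$, so a zero exists. ∎

### Lemmas on polynomial expansion

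**Lemma 2.** *Let $b=\min_{y,\hat y}U_{y\hat y}/\max_yB_y$ and $C_0=1+2/b$. For any rule with gap at most $\delta\le2$ and any $k\ge1$, the increment is within*
$$\frac{C_0}{k}\Big(\frac{\delta}{\delta+b}\Big)^k$$
*of a polynomial of degree less than $k$, uniformly on $\Delta$.*

*Proof.* Put $w_{ya}=U_{y0}+B_yR_{ya}$, $\bar w_y=\max_aw_{ya}$ and $\eta_{ya}=1-w_{ya}/\bar w_y$. Since $\bar w_y-w_{ya}\le B_y\delta$ and $w_{ya}\ge\min U$, we have $0\le\eta_{ya}\le\theta:=\delta/(\delta+b)$. Expanding the logarithms gives
$$F(p)=\log\frac{\bar w_1}{\bar w_0}+\sum_{j\ge1}\frac{\langle p,\eta_0\rangle^j-\langle p,\eta_1\rangle^j}{j}.\tag{3}$$
The terms with $j\ge k$ contribute at most $\theta^k/(k(1-\theta))$ in absolute value, and $1/(1-\theta)\le C_0$. ∎

**Lemma 3.** *Fix $j\ge1$. As $\epsilon\to0$, uniformly over $\sigma\in[0,2-\epsilon]$ and $u\in[0,1]^m$, the policy $\sigma\mathbf 1+\epsilon u$ satisfies $F=f(\sigma)\mathbf 1+O(\epsilon)$ and*
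$$F\in\mathcal P_{j-1}+\epsilon^j\,\frac{\rho_0(\sigma)^j-\rho_1(\sigma)^j}{j}\,\ell_u^j+o(\epsilon^j).$$

*Proof.* Expansion (3) remains valid with $\bar w_y=w_y(\sigma)$. Uniform continuity of $w_y'$ then gives $\eta_y=\epsilon\rho_y(\sigma)u+o(\epsilon)$ uniformly. Terms of order below $j$ lie in $\mathcal P_{j-1}$, and terms of order above $j$ sum to $O(\epsilon^{j+1})$. ∎

**Lemma 4.** *For $j\ge1$, the vectors $\ell_u^j$ with $u\in[0,1]^m$ span $\mathcal P_j$.*

*Proof.* Since $\sum_ap_a=1$, every polynomial of degree at most $j$ agrees on $\Delta$ with a homogeneous polynomial of degree $j$. Now apply the polarization identity
$$p_{a_1}\cdots p_{a_j}=\frac{j^j}{j!}\sum_{S\subseteq\{1,\dots,j\}}(-1)^{j-|S|}\langle p,u_S\rangle^j,\qquad u_S=\frac1j\sum_{i\in S}\mathbf e_{a_i}\in[0,1]^m,\tag{4}$$
where the $\mathbf e_a$ are the standard basis vectors. ∎

### Proof of Theorem 1

Let $\lambda=\Pi_dz[0]\ne0$. It is orthogonal to $\mathcal P_{d-1}$, so Lemma 2 gives
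$$|\langle\lambda,z[t+1]-z[t]\rangle|\le C_0\|\lambda\|_1(\delta_t/b)^d.$$
Initially $\langle\lambda,z[0]\rangle=\|\lambda\|_2^2$. Since $\lambda\perp\mathbf 1$, the hypothesis implies $\langle\lambda,z[t]\rangle\to0$. Hence $\sum_t\delta_t^d\ge b^d\|\lambda\|_2^2/(C_0\|\lambda\|_1)$. ∎

### Proof of Theorem 2

If all categories present in $h$ share a threshold, then $F$ takes one value on $h$ and the support of $\omega$, so the lag is unchanged. Assume otherwise.

We claim that, on the support of $\omega$, the quantities $W_1^g$ and $e^{-F(p_g)}=W_0^g/W_1^g$ are nonconstant and similarly ordered.

- For homogeneous communities they equal $w_1(\tau_a)$ and $e^{-f(\tau_a)}$. Both decrease strictly in $\tau_a\in[0,\tau^\dagger]$.
- For $m=2$, regard them as functions of the share of the category with the higher threshold. One is affine and the other is a ratio of positive affine functions, so both are monotone. Their endpoint values show that both decrease strictly. The support of $\omega$ contains at least two compositions, by Assumption 1.

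Let $\mathbb E$ average over $g$ with weights $\omega$, so that $W_y^h=\mathbb EW_y^g$. Chebyshev's association inequality and the strict form of Jensen's inequality give
$$W_0^h=\mathbb E\big[W_1^ge^{-F(p_g)}\big]\ge W_1^h\,\mathbb Ee^{-F(p_g)}>W_1^h\,e^{-\mathbb EF(p_g)}.$$
Thus $F(p_h)<\mathbb EF(p_g)$, which says that $\mathcal L(F)>0$. ∎

### Proof of Theorem 3

**Step 1: the origin is interior to $K$.** We have $0=H(\tau^+,0)\in K$. If it is not interior, some $\lambda\ne0$ satisfies $\langle\lambda,H(\tau,u)\rangle\le0$ for all $(\tau,u)$. Take $u=0$. Since $f$ changes sign at $\tau^+$, we get $\Pi_0\lambda=0$.

Let $j\ge1$ be least with $\Pi_j\lambda\ne0$. Replace $u$ by $xu$, divide by $x^j$, and let $x\downarrow0$. This gives
$$\big(\rho_0(\tau)^j-\rho_1(\tau)^j\big)\langle\Pi_j\lambda,\ell_u^j\rangle\le0\qquad(\tau\in I,\ u\in[0,1]^m).$$
Because $I$ is wide, the first factor takes both signs. The second therefore vanishes for every $u$, contradicting Lemma 4.

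**Step 2: rescaling.** Let $\mathcal D_\epsilon=\sum_{j=0}^D\epsilon^{-j}\Pi_j$. For small $\epsilon$, let $\sigma_\epsilon$ be the increasing affine map from $I$ onto $[\min I,\max I-\epsilon]$. As $(\tau,u)$ ranges over $\Omega=I\times[0,1]^m$, the policies $\sigma_\epsilon(\tau)\mathbf 1+\epsilon u$ are exactly the $\epsilon$-admissible ones. Put
$$H_\epsilon(\tau,u)=\mathcal D_\epsilon F_{\sigma_\epsilon(\tau)\mathbf 1+\epsilon u},\qquad S_\epsilon=H_\epsilon(\Omega),\qquad K_\epsilon=\operatorname{conv}S_\epsilon.$$
Then $T_\epsilon(z)$ is the least number of elements of $S_\epsilon$, with repetition, whose sum is $-\mathcal D_\epsilon z$.

By Lemma 3, the continuous maps $H_\epsilon$ converge uniformly to $H$. The support functions of $K_\epsilon$ thus converge uniformly on the unit sphere to that of $K$, which is positive by Step 1. Hence
$$(1-o(1))K\subseteq K_\epsilon\subseteq(1+o(1))K.\tag{5}$$
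In particular, for small $\epsilon$, the set $K_\epsilon$ lies between two centered balls of fixed radii $0<r<R$. Its gauge $\gamma_\epsilon(v)=\min\{t\ge0:v\in tK_\epsilon\}$ is subadditive and at most $\|v\|_2/r$.

**Step 3: sums of $n$ elements of $S_\epsilon$ cover a fixed ball.** Consider the curve $x\mapsto(\tau^++x,0)$ and the curves $x\mapsto(\tau^+,u+xv)$, where $u\in(0,1)^m$ and $v\in\mathbb R^m$. The velocities of $H$ along these curves at $x=0$ span $\mathbb R^n$.

Indeed, suppose $\lambda$ is orthogonal to all of them. Then $\Pi_0\lambda=0$, because $f'(\tau^+)>0$. The polynomial $u\mapsto\langle\lambda,H(\tau^+,u)\rangle$ is also constant, so its homogeneous parts of positive degree vanish. Since $\rho_0(\tau^+)>\rho_1(\tau^+)>0$, Lemma 4 gives $\lambda=0$.

Choose curves $\xi_1,\dots,\xi_n$ of this kind whose velocities are the columns of an invertible matrix $M$. For $x\in\mathbb R^n$ near $0$, put
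$$\Gamma_\epsilon(x)=\sum_iH_\epsilon(\xi_i(x_i)),\qquad v_*=\sum_iH(\xi_i(0)).$$
By differentiability of the limiting map and uniform convergence, there is a fixed $r_1>0$ such that, for all small $\epsilon$,
$$\|M^{-1}(\Gamma_\epsilon(x)-v_*)-x\|_2\le r_1/2\qquad\text{whenever }\|x\|_2\le r_1.$$
For $\|y\|_2\le r_1/2$, the continuous map $x\mapsto y+x-M^{-1}(\Gamma_\epsilon(x)-v_*)$ sends the ball of radius $r_1$ into itself. Brouwer's theorem gives a fixed point, at which $\Gamma_\epsilon(x)=v_*+My$. So there is a fixed $r_2>0$ such that every point within $r_2$ of $v_*$ is a sum of $n$ elements of $S_\epsilon$.

**Step 4: rounding.** Fix an integer $N\ge(n+1)R/r_2$. Given $v\in\mathbb R^n$, Carathéodory's theorem gives
$$v-Nv_*=\sum_{i=0}^nt_iv_i,\qquad v_i\in S_\epsilon,\quad t_i\ge0,\quad\sum_it_i=\gamma_\epsilon(v-Nv_*).$$
The remainder $v'=\sum_i(t_i-\lfloor t_i\rfloor)v_i$ has norm at most $Nr_2$, and
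$$v=\sum_i\lfloor t_i\rfloor v_i+N(v_*+v'/N).$$
By Step 3, $v$ is a sum of at most $\gamma_\epsilon(v)+N\|v_*\|_2/r+Nn$ elements of $S_\epsilon$. Conversely, a sum of $T$ such elements lies in $TK_\epsilon$. For all small $\epsilon$ and all $z$, therefore,
$$\gamma_\epsilon(-\mathcal D_\epsilon z)\le T_\epsilon(z)\le\gamma_\epsilon(-\mathcal D_\epsilon z)+C,\tag{6}$$
with $C$ independent of $z$ and $\epsilon$.

This proves finiteness for small $\epsilon$, and hence for all $\epsilon$ by monotonicity. If $z$ has degree $d\ge1$, then $\epsilon^d\mathcal D_\epsilon z\to\Pi_dz\ne0$. Equations (5) and (6) give $\epsilon^dT_\epsilon(z)\to\kappa(z)$. This limit is positive and finite because $K$ is a bounded neighborhood of $0$. ∎

### Proof of Theorem 4

Let $\mathcal U=\{u\in[0,1]^m:\min_au_a=0,\ \max_au_a=1\}$. A convex quadratic on $\Delta$ is an affine function plus a sum of squares of affine functions. After shifting and scaling, each nonconstant affine function is $\langle p,u\rangle$ for some $u\in\mathcal U$. Thus condition 2 says that
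$$-z[0]\in\mathcal P_1+\operatorname{cone}\{\ell_u^2:u\in\mathcal U\}.\tag{7}$$
A policy with gap $\delta>0$ has the form $\sigma\mathbf 1+\delta u$ with $u\in\mathcal U$. By Lemma 3,
$$F\in\mathcal P_1+\delta^2\chi(\sigma)\ell_u^2+o(\delta^2),\qquad\chi=\tfrac12(\rho_0^2-\rho_1^2).\tag{8}$$
Since $I$ is narrow, $\chi$ is bounded below on $I$ by a positive constant. Policies with gap zero have increments in $\mathcal P_0$.

**1 implies 2.** The lag $\mathcal L$ of the given blend vanishes on $\mathcal P_1$. Moreover, $\mathcal L(\ell_u^2)$ is the variance of $\langle p_g,u\rangle$ under $\omega$. The weights are positive and the compositions span $\mathbb R^m$, so this variance vanishes only for constant $u$. It therefore has a positive minimum on the compact set $\mathcal U$.

By (8), $\mathcal L(F)\ge c\delta^2$ for all small $\delta$. The sequences in condition 1 consequently satisfy
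$$\sum_t\delta_t^2\le\big(|\mathcal L(z[0])|+2\epsilon\big)/c,$$
which stays bounded as $\epsilon\to0$. Summing (8) now shows that, for a fixed $C$, the distance from $-z[0]$ to
$$\mathcal P_1+C\operatorname{conv}\big(\{0\}\cup\{\ell_u^2:u\in\mathcal U\}\big)$$
is $o(1)$. This set is closed, being a subspace plus a compact set. So (7) holds.

**2 implies 1.** Call a vector *attainable* if, for every $\epsilon>0$, it lies within $\epsilon$ of a finite sum of $\epsilon$-admissible increments. Sums of attainable vectors are attainable.

At the policy $\tau^+\mathbf 1$, we have $F(p)=0$ and $\partial F(p)/\partial\tau_a=p_af'(\tau^+)$. Hence $N$ rounds of $\tau^+\mathbf 1+v/(Nf'(\tau^+))$ have total increment tending to $\ell_v^1$ as $N\to\infty$. Every element of $\mathcal P_1$ is therefore attainable.

For $\beta>0$ and $u\in\mathcal U$, apply $\tau^+\mathbf 1+\delta u$ for $\lfloor\beta/(\chi(\tau^+)\delta^2)\rfloor$ rounds. By (8), as $\delta\to0$ the total increment is $\beta\ell_u^2+o(1)$ plus an element of $\mathcal P_1$. For each $\delta$, that element can be cancelled to any accuracy by the preceding construction. So $\beta\ell_u^2$ is attainable, and by (7) so is $-z[0]$. ∎

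### Proof of Theorem 5

Constants in this proof depend only on $q_0,q_1,U,I$ and $m$.

**Lower bound.** With $b$ and $C_0$ as in Lemma 2, take
$$k=\Big\lceil\frac{\log(4C_0T)}{\log(1+b/\epsilon)}\Big\rceil\le C\max\Big\{1,\frac{\log T}{\log(4/\epsilon)}\Big\}.$$
For $i=0,\dots,k$, let $p_i=(i/k,1-i/k,0,\dots,0)$ and $z_i[0]=(-1)^i/(2k)$. This population is regular. The functional
$$\lambda(z)=2^{-k}\sum_{i=0}^k(-1)^i\binom ki z_i$$
vanishes on $\mathcal P_{k-1}$ and satisfies $|\lambda(z)|\le\|z\|_\infty$. By Lemma 2, any $T$ rules with gap at most $\epsilon$ leave
$$\lambda(z[T])\ge\frac1{2k}-\frac{C_0T}{k}\Big(\frac{\epsilon}{\epsilon+b}\Big)^k\ge\frac1{4k}.$$
Thus $z[T]$ has sup-distance at least $1/(4k)$ from every constant vector.

**Upper bound.** Say that a function on $\Delta$ is *produced in $N$ rounds with error $E$* if it is uniformly within $E$ of a sum of at most $N$ $\epsilon$-admissible increments. Rounds and errors add under addition of functions. Common thresholds near $\tau^+$ produce any constant $\beta$ exactly in $C(1+|\beta|)$ rounds. Put $\alpha=\alpha_0\epsilon$, where $\alpha_0\le1/8$ is a small constant to be fixed below.

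*Step 1: logarithms.* For $\eta\in[-2\alpha,2\alpha]^m$, let $L_\eta(p)=\log(1-\langle p,\eta\rangle)$. We claim that, for every integer $N\ge1$, both $L_\eta$ and $-L_\eta$ are produced in $CN$ rounds with error $N^{-2}$.

Fix $\sigma$ in the interior of $I$, and put $\psi_y(x)=1-w_y(\sigma+x)/w_y(\sigma)$. Each $\psi_y$ is a $C^1$ diffeomorphism near $0$, with $\psi_y(0)=0$ and $\psi_y'(0)=\rho_y(\sigma)>0$. Applying these maps coordinatewise, we have exactly
$$F_{\sigma\mathbf 1+v}=f(\sigma)+L_{\psi_1(v)}-L_{\psi_0(v)}.$$

At $\sigma=\tau^+$, the map $\psi=\psi_1\circ\psi_0^{-1}$ satisfies $|\psi(x)|\le\vartheta|x|$ near $0$, for some $\vartheta<1$. Use the offsets $v=\psi_0^{-1}(\psi^i(\eta))$ for $i=0,\dots,M-1$, where $\psi^i$ is the $i$-th iterate. They are $O(\alpha)$, so the policies are $\epsilon$-admissible when $\alpha_0$ is small. The increments telescope to
$$-L_\eta+L_{\psi^M(\eta)},\qquad\text{where }|L_{\psi^M(\eta)}|\le\vartheta^M.$$

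At a fixed $\sigma>\tau^\dagger$, the contraction is instead $\psi=\psi_0\circ\psi_1^{-1}$. The offsets $\psi_1^{-1}(\psi^i(\eta))$ give the total $Mf(\sigma)+L_\eta-L_{\psi^M(\eta)}$, whose constant is cancelled in $CM$ further rounds. Taking $M$ to be a large constant multiple of $N$ proves the claim.

*Step 2: real multiples of fractions.* Let $\ell(p)=\langle p,u\rangle$ with $u\in[0,1]^m$, and let $x\in[0,\alpha]$. For real $\beta$ and a positive integer $N\ge|\beta|/\alpha$, Taylor's theorem gives
$$\Big|N\big(L_{xu}-L_{(x+\beta/N)u}\big)-\frac{\beta\ell}{1-x\ell}\Big|\le\frac{2\beta^2}{N}.$$
By Step 1, $\beta\ell/(1-x\ell)$ is produced in $CN^2$ rounds with error $2(\beta^2+1)/N$.

*Step 3: powers.* Fix $k\ge1$ and nodes $x_i=i\alpha/(2k)$ for $0\le i\le2k$. For $1\le j\le k$, let $\beta_{ij}$ be the coefficient of $x^{j-1}$ in the $i$-th Lagrange basis polynomial. For $0\le l\le2k$, the sum $\sum_i\beta_{ij}x_i^l$ equals $1$ if $l=j-1$ and $0$ otherwise. The product formula for the basis polynomials gives
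$$\sum_i|\beta_{ij}|\le\alpha^{1-j}\sum_{i=0}^{2k}\frac{2^{2k}(2k)^{2k}}{i!\,(2k-i)!}\le\alpha^{1-j}(4e)^{2k}.$$
Expanding each fraction as a geometric series, we obtain
$$\Big|\sum_i\frac{\beta_{ij}\,\ell}{1-x_i\ell}-\ell^j\Big|\le2\alpha^{2k+2-j}(4e)^{2k}\le(16e^2\alpha)^k.\tag{9}$$

*Step 4: regular states.* Extend $p_g\mapsto-z_g[0]$ to a 1-Lipschitz function on $[-1,1]^m$ bounded by $1$. Jackson's theorem [17] states that such a function is uniformly within $C/k$ of a polynomial $P$ of total degree at most $k$, with $C$ depending only on $m$.

Since $P$ is bounded by a constant, so are its tensor Chebyshev coefficients. Its monomial coefficients therefore have absolute sum at most $C^k$. By (4), $P-P(0)$ is a combination of at most $C^k$ powers $\langle p,u\rangle^j$, with $u\in[0,1]^m$ and $1\le j\le k$, whose coefficients have absolute sum at most $C^k$.

Substitute (9). With error at most $(C\alpha)^k$, the polynomial $P-P(0)$ becomes a sum of at most $C^k$ fractions as in Step 2, each with $|\beta|\le(C/\alpha)^k$. These constants do not depend on $\alpha_0$, so we may fix $\alpha_0$ to make this error at most $2^{-k}$.

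Apply Step 2 with $N=\lceil(C'/\alpha)^{2k}\rceil$, where $C'$ is large enough that the additional errors sum to at most $2^{-k}$. Adding the constant $P(0)$, we achieve $\|z\|_\infty\le C/k$ in at most
$$(C/\epsilon)^{4k}\le(4/\epsilon)^{C_1k}$$
rounds. Choose $k=\lfloor\log T/(C_1\log(4/\epsilon))\rfloor$, and spend any unused rounds at the common threshold $\tau^+$, whose increment is zero. Staying at $\tau^+$ throughout gives $\|z[T]\|_\infty\le1$, which also covers the case $k=0$. ∎

### Proof of Theorem 6

**Step 1: separating the rates.** In round $0$, draw the thresholds independently and uniformly from $I\cap[\tau^+,\tau^++\epsilon]$. For $g\ne h$, choose $a$ with $p_{ga}\ne p_{ha}$. The derivative of $F(p_g)-F(p_h)$ in $\tau_a$ is continuous, and at $\tau^+\mathbf 1$ it equals $(p_{ga}-p_{ha})f'(\tau^+)\ne0$. For small $\epsilon$, it is nonzero throughout the sampling cube. By Fubini's theorem, $z_g[1]\ne z_h[1]$ almost surely. The odds $o_g=s_g[1]/(1-s_g[1])$ are therefore almost surely distinct.

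**Step 2: identification.** From round $1$, apply a fixed common threshold $\tau^\circ\in I$ with $f(\tau^\circ)\ne0$. Put
$$x_i=\exp\big(i\,f(\tau^\circ)\big),\qquad\varphi_i(o)=\frac{ox_i}{1+ox_i}\qquad(i=0,1,2,\dots).$$
At time $1+i$, the controller observes $\int\varphi_i\,d\nu_a$, where $\nu_a$ places mass $\mu_gp_{ga}$ at $o_g$. Summing over $a$ gives $\int\varphi_i\,d\nu$, where $\nu$ places mass $\mu_g$ at $o_g$.

The $x_i$ are distinct, so the $\varphi_i$ have distinct poles and are linearly independent. Counting dimensions,
$$\operatorname{span}\{\varphi_0,\dots,\varphi_{2k}\}=\Big\{\frac{o\,P(o)}{\prod_{i=0}^{2k}(1+ox_i)}:\deg P\le2k\Big\}.\tag{10}$$
By interpolation, a signed measure on at most $2k+1$ positive points that annihilates this space is zero.

The controller stops at the first $k\ge1$ for which some positive measure $\nu'$ on $(0,\infty)$, with at most $k$ atoms, has the same integrals of $\varphi_0,\dots,\varphi_{2k}$ as $\nu$. This happens by $k=n$.

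In (10), take $P(o)=\prod_{o'\in\operatorname{supp}\nu'}(o-o')^2$. The resulting nonnegative function has integral zero under $\nu'$, and hence under $\nu$. So $\operatorname{supp}\nu\subseteq\operatorname{supp}\nu'$, and the statement about signed measures gives $\nu=\nu'$. The same statement then determines each $\nu_a$. After $2n+1$ rounds in total, the controller knows $n$, every $\mu_g$ and $p_g$, and the current state $z'$.

**Step 3: steering.** The controller now follows a shortest $\epsilon$-admissible sequence from $z'$ to $0$. In the notation of the proof of Theorem 3, $\mathcal D_\epsilon(z'-z[0])$ is a sum of $2n+1$ elements of $S_\epsilon$. By (6) and subadditivity,
$$T_\epsilon(z')\le\gamma_\epsilon(-\mathcal D_\epsilon z[0])+(2n+1)R/r+C\le T_\epsilon(z[0])+(2n+1)R/r+C.$$
Adding the $2n+1$ initial rounds proves the theorem. ∎
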